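# Yaw Friction as a Triangle Inequality: A Short Proof of the Contact Wrench Cone Formulae for Rectangular Areas with Linearized Friction

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot foot can stay fixed on the ground only while its contact wrench lies in a certain cone. Caron, Pham and Nakamura found this cone in closed form for a rectangular sole whose corners carry identical square friction pyramids, aligned with its edges. They obtained it by eliminating variables from a system of linear inequalities. We give a short proof, in the same model, that uses no elimination. Each bound on the yaw torque is the triangle inequality applied to one identity, and is attained by cancelling terms of opposite signs. The proof constructs the corner forces, and covers both nonnegative and strictly positive normal forces.

## 1 Introduction

A rectangular foot is commonly modeled by four point contacts, one at each corner. The four forces have twelve components, but they act on the robot only through the six components of their *contact wrench*. One would therefore like to decide from the wrench alone whether the ground can supply it.

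The classical test is that the Zero-Moment Point (ZMP) lie in the support area [1]. This test accounts exactly for the normal forces (see [2] for general planar patches), but ignores friction. Including friction leads to *wrench cones*, which can be computed algorithmically, as was done for planar tasks in [3] and for multi-contact walking in [4]. For a rectangle with linearized friction, Caron, Pham and Nakamura [5, Proposition 2] found explicit formulae, whose new feature was a pair of bounds on the yaw torque.

Their derivation [5, Appendix A.1] is the only earlier proof that we know. It normalizes the forces, groups them along the edges, and performs two Fourier–Motzkin eliminations, each comparing four lower bounds with four upper bounds. Eight of the resulting inequalities are then recombined into two expressions with absolute values.

Our starting point is that these absolute values are already present at each corner. The yaw torque *equals* its bound if one takes the absolute values before summing over the corners rather than after. The bound is thus a triangle inequality, and it is tight because nothing prevents the summands from having a common sign. This observation replaces both eliminations, apart from the standard step of writing the ZMP as an average of the corners. The formulae are those of [5], and our contribution is the proof, which relies on no cited result.

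Section 2 fixes the contact model. Section 3 determines the range of the yaw torque, Section 4 deduces the wrench cone, and Section 5 concludes.

## 2 Background

### 2.1 Corner Forces and Contact Wrench

Let $X,Y>0$, and let $C_i=(x_i,y_i,0)$, $i=1,\dots,4$, be the four points $(\pm X,\pm Y,0)$. A force $\mathbf f_i=(f_i^x,f_i^y,f_i^z)$ acts at $C_i$. The wrench $\mathbf W=(f^x,f^y,f^z,\tau^x,\tau^y,\tau^z)$ of this family, taken at the center of the rectangle, consists of the resultant $\mathbf f=\sum_i\mathbf f_i$ and the torques

$$
\tau^x=\sum_i y_if_i^z,\qquad \tau^y=-\sum_i x_if_i^z,\qquad \tau^z=\sum_i\,(x_if_i^y-y_if_i^x). \tag{1}
$$

### 2.2 Admissible Forces

Let $\mu>0$ be the friction coefficient. As in [5], friction cones are replaced by square pyramids. We call a family of corner forces *admissible* if

$$
|f_i^x|\le\mu f_i^z\quad\text{and}\quad|f_i^y|\le\mu f_i^z\qquad(i=1,\dots,4). \tag{2}
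$$

These inequalities imply $f_i^z\ge0$, with equality only if $\mathbf f_i=0$.

**Definition 1 (Redistribution).** *A redistribution of an admissible family is any admissible family with the same normal forces $f_i^z$ and the same resultant $\mathbf f$.*

By (1), the only component of the wrench that a redistribution can change is the yaw torque $\tau^z$.

## 3 Yaw Friction

The yaw bounds of [5] are

$$
\begin{aligned}
\tau_{\min}&=-\mu(X+Y)f^z+|Yf^x-\mu\tau^x|+|Xf^y-\mu\tau^y|,\\
\tau_{\max}&=+\mu(X+Y)f^z-|Yf^x+\mu\tau^x|-|Xf^y+\mu\tau^y|.
\end{aligned}
$$

They do not involve $\tau^z$, so redistribution leaves them unchanged.

**Proposition 1.** *Every admissible family satisfies $\tau_{\min}\le\tau^z\le\tau_{\max}$, and every value in this interval is the yaw torque of one of its redistributions.*

*Proof:* fix $\varepsilon=\pm1$ and set

$$
u_i=Yf_i^x+\varepsilon\mu y_if_i^z,\qquad v_i=Xf_i^y-\varepsilon\mu x_if_i^z .
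$$

By (2), the second term of each expression is at least as large in absolute value as the first, so it decides the sign. Multiplying by the signs $\varepsilon y_i/Y$ and $-\varepsilon x_i/X$, respectively, gives

$$
|u_i|=\mu Yf_i^z+\varepsilon y_if_i^x,\qquad |v_i|=\mu Xf_i^z-\varepsilon x_if_i^y .
$$

Summing over the corners, we obtain the identity

$$
\varepsilon\tau^z=\mu(X+Y)f^z-\sum_i|u_i|-\sum_i|v_i|. \tag{3}
$$

Now $\sum_iu_i=Yf^x+\varepsilon\mu\tau^x$ and $\sum_iv_i=Xf^y+\varepsilon\mu\tau^y$. The triangle inequality therefore turns (3) into $\tau^z\le\tau_{\max}$ for $\varepsilon=1$, and into $\tau^z\ge\tau_{\min}$ for $\varepsilon=-1$. Equality holds when no two $u_i$, and no two $v_i$, have opposite signs.

A redistribution can always achieve this. As $f_i^x$ runs over $[-\mu f_i^z,\mu f_i^z]$, the number $u_i$ runs over an interval with endpoint $0$, so we may move it toward $0$ by changing $f_i^x$ alone. Whenever $u_i>0>u_j$, move both toward $0$ by the same amount until one vanishes. This preserves $f^x$ and reduces the number of nonzero terms, so after finitely many steps no opposite signs remain. Do the same with the $v_i$, by changing the $f_i^y$.

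Thus $\tau_{\max}$ and $\tau_{\min}$ are each attained by a redistribution. Convex combinations of these two redistributions attain every value in between. $\Box$

## 4 Wrench Cone of a Rectangle

We can now prove the theorem of Caron, Pham and Nakamura.

**Proposition 2.** *A vector $\mathbf W$ is the wrench of an admissible family of corner forces, not all zero, if and only if*

$$
|f^x|\le\mu f^z,\qquad |f^y|\le\mu f^z,\qquad f^z>0, \tag{4}
$$

$$
|\tau^x|\le Yf^z,\qquad |\tau^y|\le Xf^z, \tag{5}
$$

$$
\tau_{\min}\le\tau^z\le\tau_{\max}. \tag{6}
$$

*The family can be chosen with all $f_i^z>0$ if and only if, in addition, both inequalities in (5) are strict.*

*Proof:* for a nonzero admissible family, (4) follows by summing (2), (5) follows from (1), and (6) is part of Proposition 1. If all $f_i^z>0$, the sums defining $\tau^x$ and $\tau^y$ contain terms of both signs, so (5) is strict.

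Conversely, assume (4)–(6). By (5), the ZMP

$$
Z=(-\tau^y/f^z,\ \tau^x/f^z,\ 0)
$$

lies in the rectangle. Hence $Z=\sum_i\lambda_iC_i$ with $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. If (5) is strict, $Z$ is interior and all $\lambda_i$ can be taken positive. The parallel forces $\mathbf f_i=\lambda_i\mathbf f$ are admissible by (4), and produce the required $\mathbf f$, $\tau^x$ and $\tau^y$ by (1). By (6) and Proposition 1, one of their redistributions also produces the required $\tau^z$. $\Box$

The construction is explicit. If $Z=(pX,qY,0)$, one may use the usual bilinear interpolation weights

$$
\lambda_i=\tfrac14\,(1+px_i/X)(1+qy_i/Y),
$$

which are positive when $|p|,|q|<1$. Any other choice of convex weights for $Z$ works equally well, so the yaw range is the same for all normal loadings with a given total and a given ZMP. This last fact is also implicit in the grouping by edges in [5].

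The last sentence of Proposition 2 settles a boundary case. The statement in the arXiv version of [5] pairs the strict condition $f_i^z>0$ with the non-strict inequalities (5), while its proof allows normal forces to vanish. The distinction matters only when the ZMP is on an edge. For instance, $\mathbf W=(0,0,1,Y,0,0)$ satisfies (4)–(6), but it forces $\sum_i(Y-y_i)f_i^z=0$, so the two corners with $y_i=-Y$ carry no load. Proposition 2 gives the exact cone under either convention.

Identity (3) also shows what happens physically at a yaw bound. A nonzero $u_i$ has the sign of $\varepsilon y_i$, so equality requires the $u_i$ to vanish at both ends of one of the edges $y=\pm Y$. Likewise, the $v_i$ must vanish at both ends of one of the edges $x=\pm X$. The yaw torque is therefore extremal exactly when, on two adjacent edges, the friction along the edge is saturated in the sense of rotation given by $\varepsilon$.

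## 5 Conclusion

We proved the closed-form wrench cone of a rectangular contact with edge-aligned square friction pyramids, without eliminating variables. Parallel forces averaging to the ZMP realize five components of the wrench. The sixth is governed by identity (3): the triangle inequality gives its bounds, and the equality case gives corner forces that attain them.

## References

[1] M. Vukobratović and B. Borovac, "Zero-moment point—thirty five years of its life," *International Journal of Humanoid Robotics*, vol. 1, no. 1, pp. 157–173, 2004.

[2] Y. de Mont-Marin, L. Montaut, J. Ponce, M. Hebert, and J. Carpentier, "On the conic complementarity of planar contacts," arXiv:2509.25999, 2025.

[3] D. J. Balkcom and J. C. Trinkle, "Computing wrench cones for planar rigid body contact tasks," *The International Journal of Robotics Research*, vol. 21, no. 12, pp. 1053–1066, 2002.

[4] S. Caron and A. Kheddar, "Multi-contact walking pattern generation based on model preview control of 3D COM accelerations," arXiv:1607.08729, 2016.

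[5] S. Caron, Q.-C. Pham, and Y. Nakamura, "Stability of surface contacts for humanoid robots: Closed-form formulae of the contact wrench cone for rectangular support areas," in *IEEE International Conference on Robotics and Automation*, 2015. Numbering follows arXiv:1501.04719.
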